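# Localization Inequality and Nonuniform ℓ₁ Recovery from O(k) Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the logarithmic factor in the Candès–Romberg–Tao theorem can be removed by changing the distribution of the sampled frequencies. For the discrete Fourier transform of any length $p$, in any fixed dimension, we construct a random set of $O(k)$ frequencies with the following property. For each fixed support of size $k$, with probability at least 0.99, ordinary $\ell_1$ minimization recovers every complex signal on that support. With $C_\varepsilon k$ frequencies the recovery is stable in $\ell_1$ up to a factor $C_\varepsilon(p/k)^\varepsilon$. Exact recovery also holds for $k$ spikes on the circle with separation $\Delta$, using frequencies of size at most $C_\varepsilon k^\varepsilon/\Delta$. The frequencies are neither uniform nor independent, and the constants are large. The proof rests on an elementary inequality that controls a weak norm of the error by its local moments near the support.

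**Keywords:** $\ell_1$ minimization, Localization Inequality, partial Fourier matrix, sparse recovery, total variation minimization.

## 1 Introduction

The recovery of a sparse signal from a few of its Fourier coefficients is one of the founding problems of compressed sensing. Let $G$ be an abelian group of order $p\ge2$ that is generated by $d$ elements. The main examples are the grids $\mathbb Z_{p_1}\times\dots\times\mathbb Z_{p_d}$. Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi i\theta)$. A *frequency* is a homomorphism $\xi:G\to\mathbb T$. Given frequencies $\xi_1,\dots,\xi_n$, with repetitions allowed, one observes

$$y=\Phi\beta+z,\qquad \Phi=\big(n^{-1/2}e(\xi_j(x))\big)_{j\le n,\;x\in G},\tag{1}$$

where $\beta\in\mathbb C^G$ and $\|z\|_2\le\eta$. The signal is estimated by solving

$$(P_\eta)\qquad \min_{\gamma\in\mathbb C^G}\|\gamma\|_1\quad\text{subject to}\quad\|y-\Phi\gamma\|_2\le\eta .$$

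The basic question is how large $n$ must be when $\beta$ has $k$ nonzero entries.

One approach uses the restricted isometry property (RIP). Cai, Wang and Xu [2] obtained a family of sufficient conditions, among them $\delta_{1.25k}+\theta_{k,1.25k}<1$, and sharp conditions were later found by Cai and Zhang [3]. As explained in [2], the purpose of weakening such conditions is to recover larger supports for given $n$ and $p$. This approach has a limit. An RIP condition gives recovery on all supports at once, which requires $n$ to be at least of order $k\log(p/k)$ [9, 15].

The other approach fixes the support and draws the frequencies at random. For $G=\mathbb Z_p$, Candès, Romberg and Tao [5] proved that $O(k\log p)$ uniformly random frequencies suffice, and used Dirac combs to show that a logarithm is needed for uniform sampling. Gaussian matrices also need a logarithm: about $2k\log(p/k)$ rows when $k/p$ is small [8].

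We prove that the logarithm disappears when the frequencies are drawn differently.

**Theorem 1** *For every $d$ there is a constant $C=C(d)$ with the following property. Let $G$ be generated by $d$ elements, let $1\le k\le p$, and let $n\ge Ck$. There is a random list $\xi_1,\dots,\xi_n$, whose law depends only on $G$, $k$ and $n$, such that for each $S\subseteq G$ with $|S|\le k$ the following holds with probability at least $1-e^{-n/(Ck)}$: every $\beta\in\mathbb C^G$ supported on $S$ is the unique solution of $(P_0)$ with $y=\Phi\beta$.*

The order $n=O(k)$ is optimal, since $\Phi$ must be injective on $\mathbb C^S$. Nothing is assumed about the position of the support, the phases of the signal or the arithmetic of $p$. Taking $n$ of order $k\log p$ gives back the polynomially small failure probability of [5]. By averaging, there is also one fixed set of $O(k)$ frequencies that works for 99% of the supports of size $k$.

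Sample sizes independent of $p$ are known in other situations. Prony's method needs $2k$ consecutive coefficients, but it is not $\ell_1$ minimization. For nonnegative signals, linear programming succeeds with $2k+1$ low frequencies [7]. For signed signals, the closest earlier work we know is that of Barvinok, Lee and Novik [1]. They choose special points on a trigonometric curve to obtain centrally symmetric polytopes with arbitrarily many vertices, most $k$-sets of which span faces. Their dimension is exponential in $k$.

Our construction embeds $G$ at random in a torus $\mathbb T^m$ of large but fixed dimension. Most points of the support then become well separated, and the lowest $O(k)$ frequencies of the torus resolve them. The proportion of points that are $r$ times closer than usual to a neighbor is of order $r^{-m}$. The cost of resolving such a point is a power of $r$ that is smaller than $r^m$ when $m$ is large, so the total cost is a convergent series.

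Several ingredients are borrowed. Dual certificates with quadratic peaks are central to [4]. Random dilations, filters and geometrically shrinking rounds come from sparse Fourier algorithms [11, 13]. Correcting a certificate with fresh randomness is the golfing idea of Gross [12]. Giving decreasing budgets to successive frequency bands is the discretization method for widths [14, 16].

Section 2 fixes notation and describes the embedding. Section 3 presents the Localization Inequality, selects the frequencies, and proves exact and stable recovery. Section 4 treats spikes off the grid, and Section 5 examines which restrictions are necessary. Two technical proofs are given in the Appendix.

## 2 Preliminaries

We regard vectors as complex measures. Thus $\|h\|_1$ is the total variation of $h$, and $h_S$ is its restriction to $S$. The following fact is standard; see [2, Lemma 1].

**Lemma 1** *If $\|\beta+h\|_1\le\|\beta\|_1$, then $\|h_{S^c}\|_1-\|h_S\|_1\le2\|\beta_{S^c}\|_1$ for every finite set $S$.*

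Indeed, $\|\beta+h\|_1\ge\|\beta_S\|_1-\|h_S\|_1+\|h_{S^c}\|_1-\|\beta_{S^c}\|_1$.

Throughout, $m\ge16$ is an integer. In the lemmas and proofs, $C$ denotes constants that depend only on $m$. For $t\in\mathbb T^m$, let $|t|$ be its Euclidean distance from $0$. For a measure $h$ on $\mathbb T^m$ and $\omega\in\mathbb Z^m$, put $c_h(\omega)=\int e(\omega\cdot t)\,dh(t)$. The *spectrum* of a function is the set of frequencies in its Fourier expansion.

Draw independent uniform frequencies $a_1,\dots,a_m$ of $G$ and set

$$\pi(x)=(a_1(x),\dots,a_m(x))\in\mathbb T^m .$$

For $h\in\mathbb C^G$, the image measure $\pi_*h$ satisfies

$$c_{\pi_*h}(\omega)=\sum_{x\in G}h(x)\,e\big((\omega\cdot a)(x)\big),\qquad \omega\cdot a=\omega_1a_1+\dots+\omega_ma_m.\tag{2}$$

So each Fourier coefficient on $\mathbb T^m$ costs one Fourier coefficient on $G$.

**Lemma 2** *Suppose $m\ge d+16$. Then $\pi$ is injective with probability at least $0.99$. For every $x\ne0$ and $r>0$,*

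$$P\big(\pi\text{ is injective and }|\pi(x)|\le r\big)\le(6r)^m.\tag{3}$$

*Proof.* A nontrivial kernel contains an element of some prime order $q$. There are at most $q^d$ such elements, and each lies in the kernel with probability $q^{-m}$. Since $\sum_q q^{-16}<0.01$, the first claim follows.

If $x$ has order $q$, prime or not, the $a_j(x)$ are independent and uniform on $q^{-1}\mathbb Z/\mathbb Z$. When $rq<1$, the inequality $|\pi(x)|\le r$ forces $\pi(x)=0$, so the event in (3) is empty. Otherwise each coordinate is within $r$ of $0$ with probability at most $(2rq+1)/q\le3r$. ∎

We shall use the scales

$$N_0=4\lceil k^{1/m}\rceil,\qquad N_\ell=8^\ell N_0,\qquad \rho_\ell=4^{-\ell}/N_0,\qquad k_\ell=k\,2^{-(2m-1)\ell}.$$

Note that $4^mk\le N_0^m\le8^mk$ and $N_\ell\rho_\ell=2^\ell$. For a complex $C^2$ function $f$ and a measure $h$ on $\mathbb T^m$, define

$$\|f\|_*=\max_{j=0,1,2}\ \sup_{t,\ |v|=1}N_0^{-j}\,|\partial_v^jf(t)|,\qquad \|h\|_-=\sup_{\|f\|_*\le1}\Big|\int f\,dh\Big|.$$

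Then $\|h\|_-\le\|h\|_1$, and $\|h\|_-=0$ only if $h=0$.

## 3 Localization Inequality, Exact and Stable Recovery

### 3.1 The Localization Inequality

Let $T=\{t_i\}\subset\mathbb T^m$ be finite, and put

$$r_i=\min\Big\{1/N_0,\ \tfrac12\min_{j\ne i}|t_i-t_j|\Big\}.$$

The open balls $B(t_i,r_i)$ are disjoint. On the $i$th ball we use the coordinate $u=(t-t_i)/r_i$.

Fix a smooth $\varphi:\mathbb R^m\to[0,1]$ with compact support in the open unit ball and $\varphi(0)=1$. Let $\mathcal P_T$ consist of the functions $F$ that vanish outside the balls and, on the $i$th ball, have the form

$$F=\varphi(u)\big(b_i+L_i(u)+b_i'|u|^2\big).$$

Here $|b_i|\le2$, $|b_i'|\le1$, and $L_i:\mathbb R^m\to\mathbb C$ is linear with $|L_i(u)|\le|u|$. In particular $\|F\|_\infty\le4$.

**Lemma 3 (Localization Inequality)** *Every complex measure $h$ on $\mathbb T^m$ satisfies*

$$\|h\|_-\le\|h_{T^c}\|_1-\|h_T\|_1+\sup_{F\in\mathcal P_T}\Big|\int F\,dh\Big|.\tag{4}$$

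*Proof.* Let $\|f\|_*\le1$. After multiplying $f$ by a unimodular constant, we may assume $\int f\,dh\ge0$. Choose $s_i$ with $|s_i|=1$ and $s_ih(\{t_i\})=-|h(\{t_i\})|$. Put $J_i(u)=f(t_i)+r_i\nabla f(t_i)\cdot u$. Since $r_iN_0\le1$, Taylor's formula gives $|f-J_i|\le|u|^2/2$ on the $i$th ball.

Define $F\in\mathcal P_T$ on that ball by $F=\varphi(u)\big(s_i(1-|u|^2)-J_i(u)\big)$, and let $g=f+F$. On the ball,

$$g=\varphi\cdot\big(s_i(1-|u|^2)+f-J_i\big)+(1-\varphi)f .$$

Hence $g(t_i)=s_i$, and $|g|\le1$ everywhere. Therefore

$$\int f\,dh=\operatorname{Re}\int g\,dh-\operatorname{Re}\int F\,dh\le\|h_{T^c}\|_1-\|h_T\|_1+\Big|\int F\,dh\Big|.\qquad∎$$

**Remark 1** The norm on the left of (4) does not depend on the separation of $T$. It is therefore enough to approximate the functions in $\mathcal P_T$ to a fixed accuracy in $\|\cdot\|_*$. No exact interpolation is required.

### 3.2 Selection of the Frequencies

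Call $t_i$ *crowded at level $\ell$* if $r_i<\rho_\ell$. An integer $\ell_0=\ell_0(m)$ will be fixed below. Call $T$ *dispersed* if, for every $\ell>\ell_0$, at most $k_\ell$ of its points are crowded at level $\ell$.

The crowded points are handled by the following lemma, proved in Appendix A-1.

**Lemma 4** *Let $P$ be prime, $X=\mathbb F_P^m$, $1\le s\le|X|$, and $\alpha,\tau\in(0,1)$. There is a random set $\Gamma$ of frequencies of $X$, always satisfying*

$$|\Gamma|\le Cs\alpha^{-2}\log\frac{2|X|}{s\tau},$$

*with the following property. For each $A\subseteq X$ with $|A|\le s$, with probability at least $1-\tau$, every $v\in\mathbb C^X$ supported on $A$ admits an $f$ with spectrum in $\Gamma$ and $\|v-f\|_\infty\le\alpha\|v\|_\infty$.*

**Theorem 2** *For each $m\ge16$ one can choose $\ell_0$, with $12^m2^{-\ell_0}\le0.01$, so that the following holds for every $k$. There is a random set $\Lambda\subset\mathbb Z^m$ with*

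$$|\Lambda|\le Ck,\qquad \max_{\omega\in\Lambda}\|\omega\|_\infty\le Ck^{3/m},$$

*such that for each dispersed $T$, with probability at least $0.99$, all complex measures $h$ satisfy*

$$\|h\|_-\le2\big(\|h_{T^c}\|_1-\|h_T\|_1\big)+9\Big(\sum_{\omega\in\Lambda}|c_h(\omega)|^2\Big)^{1/2}.\tag{5}$$

*Proof.* Until $\ell_0$ is fixed in Step 4, the constants $C$ do not depend on it.

*Step 1: the set $\Lambda$.* For $\ell>\ell_0$, choose a prime $P_\ell\in(8N_\ell,16N_\ell]$. Let $X_\ell=(P_\ell^{-1}\mathbb Z/\mathbb Z)^m$, identified with $\mathbb F_{P_\ell}^m$. If $k_\ell<1$, put $\Gamma_\ell=\emptyset$. Otherwise draw $\Gamma_\ell$ from Lemma 4 with

$$s=s_\ell:=(65\cdot2^\ell)^mk_\ell=65^mk\,2^{-(m-1)\ell},\qquad\alpha=2^{-7\ell},\qquad\tau=2^{-\ell}.$$

Here $1\le s_\ell\le|X_\ell|\le C2^{4m\ell}s_\ell$, so

$$|\Gamma_\ell|\le Ck\,\ell\,2^{-(m-15)\ell}.\tag{6}$$

Represent the elements of $\Gamma_\ell$ by integer vectors with $\|\omega\|_\infty<P_\ell/2$, and set

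$$\Lambda=\{\omega:\|\omega\|_\infty<2N_{\ell_0}\}\ \cup\ \bigcup_{\ell>\ell_0}\Gamma_\ell .$$

Now fix a dispersed $T$. Let $A_\ell$ be the set of points of $X_\ell$ at distance less than $2\rho_\ell$ from a point crowded at level $\ell$. Then

$$|A_\ell|\le(4\rho_\ell P_\ell+1)^mk_\ell\le s_\ell,$$

and $A_\ell$ is empty if $k_\ell<1$. With probability at least $1-2^{-\ell_0}\ge0.99$, the conclusion of Lemma 4 holds for all pairs $(A_\ell,\Gamma_\ell)$. We work on this event.

*Step 2: frequency bands.* Fix a smooth $\chi$ that equals $1$ on $[-1,1]^m$ and is supported in $(-2,2)^m$. Its inverse Fourier transform $\kappa$ is a Schwartz function with integral $1$ whose moments of positive order all vanish. By Poisson summation,

$$V_N(t):=\sum_{\omega\in\mathbb Z^m}\chi(\omega/N)e(\omega\cdot t)=N^m\sum_{\nu\in\mathbb Z^m}\kappa\big(N(t+\nu)\big).\tag{7}$$

Consequently $(V_N*F)(t)=\int_{\mathbb R^m}\kappa(v)F(t-v/N)\,dv$.

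Let $F\in\mathcal P_T$ and put $F_\ell=(V_{N_\ell}-V_{N_{\ell-1}})*F$. Since $F$ is smooth,

$$F=V_{N_{\ell_0}}*F+\sum_{\ell>\ell_0}F_\ell$$

with convergence in $C^2$. We claim that

$$\|F_\ell\|_\infty\le C,\qquad |F_\ell(x)|\le C2^{-7\ell}\quad\text{for }x\in X_\ell\setminus A_\ell.\tag{8}$$

The first bound follows from $\|F\|_\infty\le4$. For the second, write $F=F'+F''$, where $F''$ collects the balls whose centers are crowded at level $\ell$. Let $N\in\{N_{\ell-1},N_\ell\}$, so that $N\rho_\ell\ge2^\ell/8$.

The balls are disjoint, so the seventh derivatives of $F'$ are bounded by $C\rho_\ell^{-7}$. Taylor's formula and the vanishing moments give

$$\|V_N*F'-F'\|_\infty\le C(N\rho_\ell)^{-7}.$$

If $x\in X_\ell\setminus A_\ell$, then $F''$ vanishes on $B(x,\rho_\ell)$, and hence

$$|V_N*F''(x)|\le4\int_{|v|\ge N\rho_\ell}|\kappa(v)|\,dv\le C(N\rho_\ell)^{-7}.$$

Using these estimates for both values of $N$ proves (8).

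*Step 3: approximation of one band.* Apply Lemma 4 to the restriction of $F_\ell$ to $A_\ell$. In view of (8), we obtain $f_\ell\in\mathbb C^{X_\ell}$ with spectrum in $\Gamma_\ell$ and

$$\max_{x\in X_\ell}|F_\ell(x)-f_\ell(x)|\le C2^{-7\ell}.$$

When $k_\ell<1$ we take $f_\ell=0$. Extend a function $w$ from the grid to the torus by

$$E_\ell w(t)=P_\ell^{-m}\sum_{x\in X_\ell}w(x)\,V_{2N_\ell}(t-x).$$

The Fourier coefficient of $E_\ell w$ at $\omega$ is $\chi(\omega/(2N_\ell))$ times the discrete Fourier coefficient of $w$ at $\omega\bmod P_\ell$. Since $4N_\ell<P_\ell/2$, the spectrum of $E_\ell f_\ell$ lies in $\Gamma_\ell$. Since the spectrum of $F_\ell$ lies in $\{\|\omega\|_\infty<2N_\ell\}$, we also have $E_\ell(F_\ell|_{X_\ell})=F_\ell$.

The ratio $2N_\ell/P_\ell$ lies in $[1/8,1/4]$. So (7) and the decay of $\kappa$ and its derivatives give

$$P_\ell^{-m}\sum_{x\in X_\ell}|\partial_v^jV_{2N_\ell}(t-x)|\le CN_\ell^j\qquad(j\le2,\ |v|=1).$$

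Thus $\|E_\ell w\|_*\le C2^{6\ell}\|w\|_\infty$, and therefore

$$\|F_\ell-E_\ell f_\ell\|_*\le C2^{-\ell}.\tag{9}$$

*Step 4: conclusion.* The trigonometric polynomial $Q=V_{N_{\ell_0}}*F+\sum_{\ell>\ell_0}E_\ell f_\ell$ has spectrum in $\Lambda$. By (9), $\|F-Q\|_*\le C2^{-\ell_0}$. Fix $\ell_0$ so large that this is at most $1/2$ and $12^m2^{-\ell_0}\le0.01$.

Then $\|Q\|_{L^2}\le\|Q\|_\infty\le9/2$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\Big|\int F\,dh\Big|\le\frac12\|h\|_-+\frac92\Big(\sum_{\omega\in\Lambda}|c_h(\omega)|^2\Big)^{1/2}.$$

Substituting this in (4) proves (5).

Finally, (6) and $m\ge16$ give $|\Lambda|\le Ck$. If $k_\ell\ge1$, then $8^\ell\le k^{3/(2m-1)}\le k^{2/m}$, which gives the bound on $\|\omega\|_\infty$. ∎

### 3.3 Exact Recovery of Sparse Signals

*Proof of Theorem 1.* Take $m=d+16$. Draw $\pi$ and $\Lambda$ independently. We call the list $(\omega\cdot a)_{\omega\in\Lambda}$ a *batch*. It contains at most $C_0k$ frequencies, where $C_0$ depends only on $m$.

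Fix $S$ and let $T=\pi(S)$. A point crowded at level $\ell\ge1$ has another point of $T$ within distance $2\rho_\ell$. By (3), the number of crowded points, multiplied by the indicator that $\pi$ is injective, has mean at most

$$k^2(12\rho_\ell)^m\le12^mk\,4^{-m\ell}=12^m2^{-\ell}k_\ell .$$

Apply Markov's inequality and sum over $\ell>\ell_0$. The probability that $\pi$ is injective and $T$ is not dispersed is then at most $0.01$.

By Lemma 2, Theorem 2 and (2), with probability at least $0.97$ the map $\pi$ is injective and

$$\|\pi_*h\|_-\le2\big(\|h_{S^c}\|_1-\|h_S\|_1\big)+9\sqrt n\,\|\Phi h\|_2\tag{10}$$

for all $h$ and every matrix (1) whose list contains the batch.

Suppose (10) holds. Let $\beta$ be supported on $S$, let $\hat\beta$ solve $(P_0)$, and put $h=\hat\beta-\beta$. Then $\Phi h=0$, and Lemma 1 shows that the right side of (10) is nonpositive. Hence $\pi_*h=0$, and so $h=0$.

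For $n\ge C_0k$, use $L=\lfloor n/(C_0k)\rfloor$ independent batches and fill the remaining rows arbitrarily. One successful batch suffices. Since $L\ge n/(2C_0k)$, the failure probability is at most $10^{-L}\le e^{-n/(C_0k)}$. ∎

### 3.4 Recovery in the Presence of Errors

We now allow noise and signals that are not exactly sparse. For a given signal, the natural choice of $S$ below is the set of its $k$ largest entries.

**Theorem 3** *For every $d$ and $\varepsilon>0$ there is $C=C(d,\varepsilon)$ with the following property. Let $G$ be generated by $d$ elements, $1\le k\le p$ and $n\ge Ck$. There is a random list of $n$ frequencies such that, for each $S$ with $|S|\le k$, the following holds with probability at least $1-e^{-n/(Ck)}$. For all $\beta$, all $\eta\ge0$ and all $\|z\|_2\le\eta$, every solution $\hat\beta$ of $(P_\eta)$ satisfies*

$$\|\hat\beta-\beta\|_1\le C(p/k)^\varepsilon\big(\|\beta_{S^c}\|_1+\sqrt n\,\eta\big),\tag{11}$$

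$$\|\hat\beta-\beta\|_2\le C(p/k)^\varepsilon\log^2p\,\Big(\frac{\|\beta_{S^c}\|_1}{\sqrt k}+\sqrt{\frac nk}\,\eta\Big).\tag{12}$$

*Proof.* Take $m=\max\{d+16,\lceil2/\varepsilon\rceil\}$, and append $k$ independent uniform frequencies to each batch. As before, it is enough to show that one batch succeeds with probability at least $0.9$. Put $h=\hat\beta-\beta$, so that $\|\Phi h\|_2\le2\eta$. When (10) holds, Lemma 1 gives

$$\|\pi_*h\|_-\le4\|\beta_{S^c}\|_1+18\sqrt n\,\eta .\tag{13}$$

Let $r=(100p)^{-1/m}/6$. By (3) and a union bound, outside a further event of probability $0.01$ we have $|\pi(x)|>r$ for all $x\ne0$. The balls $B(\pi(x),r/2)$ are then disjoint. On the ball centered at $\pi(x)$ put

$$f(t)=\overline{\operatorname{sgn}h(x)}\;\varphi\big(2(t-\pi(x))/r\big),$$

and put $f=0$ outside the balls. Then $\int f\,d\pi_*h=\|h\|_1$, and

$$\|f\|_*\le C\max\{1,(N_0r)^{-2}\}\le C(p/k)^{2/m}.$$

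Together with (13) this proves (11).

For (12), let $\Phi'$ be the matrix (1) formed from the $k$ appended frequencies alone. We use the following known result [17], [10, Theorem 12.31]. There is an absolute constant $C_1\ge1$ such that, if $k\ge C_1s\log^4p$, then with probability at least $1-p^{-\log^3p}$,

$$\tfrac25\|v\|_2^2\le\|\Phi'v\|_2^2\le\tfrac85\|v\|_2^2\quad\text{for all $s$-sparse }v .$$

Set $q=\lfloor k/(4C_1\log^4p)\rfloor$. If $q=0$ or $p<10$, then $\sqrt k\le C\log^2p$, and (12) follows from (11). Otherwise the displayed bounds hold for $s=4q$ with probability at least $0.99$.

Order the entries of $h$ by decreasing modulus. Let $h_0$ contain the first $q$ entries, and let $h_1,h_2,\dots$ contain the successive groups of $4q$ entries. The Shifting Inequality [2, Remark 1] states that a nonincreasing nonnegative sequence $(w_j)$ satisfies

$$\Big(\sum_{j=q+1}^{5q}w_j^2\Big)^{1/2}\le\frac1{2\sqrt q}\sum_{j=1}^{4q}w_j .$$

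Applying it to each group gives $\sum_{i\ge1}\|h_i\|_2\le\|h\|_1/(2\sqrt q)$. The bounds on $\Phi'$ give $\|h_0\|_2\le2\|\Phi'h\|_2+2\sum_{i\ge1}\|h_i\|_2$. Hence

$$\|h\|_2\le2\|\Phi'h\|_2+2\|h\|_1/\sqrt q .$$

Since $\|\Phi'h\|_2\le2\sqrt{n/k}\,\eta$, inequality (12) follows from (11). The total failure probability of the batch is at most $0.05$. ∎

**Remark 2** Gaussian noise is covered as in [2, Section 4]. Suppose the real and imaginary parts of $z$ have independent $N(0,\sigma^2)$ entries. By [2, Lemma 3], the choice $\eta=\sigma\big(2n+2\sqrt{2n\log(2n)}\big)^{1/2}$ satisfies $\|z\|_2\le\eta$ with probability at least $1-1/(2n)$.

## 4 Spikes off the Grid

Theorem 2 concerns arbitrary measures, so the method also applies to total variation minimization on the circle.

**Theorem 4** *For every $\varepsilon>0$ there is $C=C(\varepsilon)$ with the following property. Let $k\ge1$, $0<\Delta\le1$ and $n\ge Ck$. There are random integers $\xi_1,\dots,\xi_n$, with $|\xi_j|\le Ck^\varepsilon/\Delta$, such that the following holds for each $S\subset\mathbb T$ of at most $k$ points at mutual distance at least $\Delta$. With probability at least $1-e^{-n/(Ck)}$, every complex measure $\beta$ supported on $S$ is the unique solution of*

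$$\min_\gamma\|\gamma\|_1\quad\text{subject to}\quad\int e(\xi_jx)\,d\gamma(x)=\int e(\xi_jx)\,d\beta(x),\quad j\le n,$$

*where $\gamma$ ranges over all complex measures on $\mathbb T$.*

The proof uses the following analog of Lemma 2, proved in Appendix A-2.

**Lemma 5** *Let $a_1,\dots,a_m$ be independent and uniform on $\{1,\dots,M\}$, and let $\pi(x)=(a_1x,\dots,a_mx)$. Then $\pi:\mathbb T\to\mathbb T^m$ is injective with probability at least $0.99$, and (3) holds whenever $|x|\ge1/M$.*

*Proof of Theorem 4.* Take $m=\max\{16,\lceil3/\varepsilon\rceil\}$ and $M=\lceil1/\Delta\rceil$. The proof of Theorem 1 uses (3) only for differences of distinct points of $S$. Moreover, an injective $\pi$ preserves the total variation of measures. That proof therefore applies with Lemma 5 in place of Lemma 2. The frequencies satisfy $|\omega\cdot a|\le Ck^{3/m}M\le Ck^\varepsilon/\Delta$. ∎

For comparison, Candès and Fernandez-Granda [4] use all frequencies up to order $1/\Delta$. Tang, Bhaskar, Shah and Recht [18] subsample these. They need random phases and, at constant failure probability, a number of samples of order $k\log k\log(1/\Delta)+\log^2(1/\Delta)$. Theorem 4 removes the logarithms and the phase assumption, at the price of enlarging the frequency range by a factor $C_\varepsilon k^\varepsilon$.

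## 5 Discussions

Four restrictions in our results cannot be dropped.

1. *The support is fixed before the frequencies are drawn.* Recovery on all supports needs order $k\log(p/k)$ measurements of any kind [9, 15]. In particular, when $n=O(k)$ and $p/k$ is large, our matrices satisfy none of the RIP conditions of [2, 3].

2. *The frequencies are not independent and uniform.* Suppose $S$ is a subgroup of order $k$. Injectivity on $\mathbb C^S$ requires all $k$ characters of $S$ to occur as restrictions of sampled frequencies. Independent uniform sampling needs order $k\log k$ draws to achieve this.

3. *The stability factor grows with $p/k$.* A bounded factor in (11) requires order $k\log(p/k)$ measurements for any decoder, even with a nonuniform guarantee [6].

4. *The constant depends on $d$.* For the Walsh–Hadamard transform no choice of frequencies removes the logarithm, as the following variant of the Dirac comb argument shows.

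**Proposition 1** *Let $G=\mathbb Z_2^d$ and let $S$ be a subgroup of order $k<p$. If $(P_0)$ uniquely recovers every signal supported on $S$, then $n\ge k\log_2(p/k)$.*

*Proof.* The annihilator $S^\perp$ has dimension $D=\log_2(p/k)$ and has $k$ cosets. If $n<kD$, some coset $\xi+S^\perp$ contains fewer than $D$ of the $\xi_j$. There is then an $x\notin S$ with $(\xi_j-\xi)(x)=0$ for all $\xi_j$ in this coset.

The signals $e(\xi(\cdot))\mathbb I_S$ and $e(\xi(\cdot))\mathbb I_{x+S}$ are distinct and have the same $\ell_1$ norm. Their coefficients agree at these $\xi_j$ and vanish at all frequencies outside the coset. So the first signal is not uniquely recovered. ∎

Our constants are far too large for practical use. We have not determined the best constant for $d=1$, or whether $C(d)$ can be taken linear in $d$.

## APPENDIX

### A-1 Proof of Lemma 4

We use the Chernoff bound in the following form: a sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

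**One round.** Fix $s\ge1$, $\alpha\in(0,1)$ and an integer $R\ge1$. Let $b=\min\{P,\lceil(4s/\alpha)^{1/m}\rceil\}$ and

$$w(x)=\Big|b^{-m}\sum_{\omega\in\{0,\dots,b-1\}^m}e(\omega\cdot x/P)\Big|^2 .$$

Then $0\le w\le w(0)=1$, and the mean of $w$ over $X$ is $b^{-m}$. If $b=P$, then $w$ vanishes away from $0$.

Draw $\sigma_1,\dots,\sigma_R$ independently and uniformly from $GL_m(\mathbb F_P)$. For $x\ne0$ the point $\sigma_rx$ is uniform on $X\setminus\{0\}$, so

$$E\,w(\sigma_rx)\le\frac{\alpha}{4s}.\tag{14}$$

The frequencies of the round are the union of the spectra of the functions $w(\sigma_r\,\cdot)^2$. They do not depend on $A$, and their number is at most $R(4b)^m\le CRs/\alpha$.

Let $|A|\le s$. Call $y\in A$ *isolated in trial $r$* if

$$\sum_{y'\in A\setminus\{y\}}w(\sigma_r(y-y'))\le1.$$

By (14) and Markov's inequality, this fails with probability at most $1/4$. Let $I(y)$ be the set of trials in which $y$ is isolated, and call $y$ *served* if $|I(y)|\ge R/2$. A point of $A$ is unserved with probability at most $e^{-R/12}$.

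For $x\in X$, put

$$Z_r(x)=\sum_{\substack{y\ne x\\ y\text{ isolated in trial }r}}w(\sigma_r(x-y))^2 .$$

The function $w$ has nonnegative Fourier coefficients and $w(0)=1$. Hence $w(\sigma_r(x-y))=\langle\psi_x,\psi_y\rangle$ for some unit vectors $\psi_x$. The Gram matrix of the isolated points has nonnegative entries and row sums at most $2$, so its norm is at most $2$. It follows that $Z_r(x)\le2$. Also $EZ_r(x)\le\alpha/4$ by (14), and the $Z_r(x)$ are independent over $r$. Therefore

$$P\Big(\frac2R\sum_rZ_r(x)>\alpha\Big)\le e^{-\alpha R/24}.$$

Let $A'$ consist of the unserved points of $A$ and the points $x$ at which this last event occurs. Then

$$E|A'|\le2|X|e^{-\alpha R/24}.\tag{15}$$

For $v$ supported on $A$, define

$$Uv(x)=\sum_{y\text{ served}}\frac{v(y)}{|I(y)|}\sum_{r\in I(y)}w(\sigma_r(x-y))^2 .$$

Its spectrum lies in the frequencies of the round. If $x$ is served, the term $y=x$ equals $v(x)$. The terms with $y\ne x$ have total modulus at most $\|v\|_\infty\frac2R\sum_rZ_r(x)$. Thus, for every such $v$,

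$$|v-Uv|\le\alpha\|v\|_\infty\ \text{ off }A',\qquad |v-Uv|\le5\|v\|_\infty\ \text{ everywhere}.\tag{16}$$

**Iteration.** Put

$$s_j=400^{-j}s,\qquad\alpha_j=\frac{\alpha}{2\cdot10^j},\qquad R_j=\Big\lceil\frac{24}{\alpha_j}\log\frac{2^{j+2}|X|}{\tau s_{j+1}}\Big\rceil .$$

Run independent rounds with these parameters for $j=0,\dots,J$, where $J$ is the last index with $s_j\ge1$. Let $\Gamma$ be the union of their frequencies. Then

$$|\Gamma|\le Cs\alpha^{-2}\sum_{j\ge0}4^{-j}\Big(\log\frac{2|X|}{s\tau}+j+1\Big)\le Cs\alpha^{-2}\log\frac{2|X|}{s\tau}.$$

Set $A^{(0)}=A$, and let $A^{(j+1)}$ be the set $A'$ that round $j$ produces from $A^{(j)}$. Condition on the earlier rounds and suppose $|A^{(j)}|\le s_j$. By (15) and Markov's inequality, $|A^{(j+1)}|>s_{j+1}$ has probability at most $\tau2^{-j-1}$. So with probability at least $1-\tau$ all these size bounds hold. In that case $A^{(J+1)}$ is empty, since $s_{J+1}<1$.

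On this event, let $U_j$ be the operator of round $j$. Given $v$ supported on $A$, define $v_0=v$, and let $v_{j+1}$ be the restriction of $v_j-U_jv_j$ to $A^{(j+1)}$. By (16), $\|v_j\|_\infty\le5^j\|v\|_\infty$. Also $v_{J+1}=0$. The function $f=\sum_{j=0}^JU_jv_j$ has spectrum in $\Gamma$, and

$$\|v-f\|_\infty\le\sum_{j=0}^J\|v_j-U_jv_j-v_{j+1}\|_\infty\le\sum_{j\ge0}\alpha_j5^j\|v\|_\infty=\alpha\|v\|_\infty .\qquad∎$$

### A-2 Proof of Lemma 5

The map $\pi$ is injective exactly when $\gcd(a_1,\dots,a_m)=1$. This fails with probability at most $\sum_{q\text{ prime}}q^{-m}<0.01$.

Represent $x$ by a real number and consider the parallelogram

$$D=\{(u,v)\in\mathbb R^2:\ |u|\le M,\ |ux-v|\le r\},$$

which has area $4Mr$. If $|\pi(x)|\le r$, then each $a_j$ is the first coordinate of a lattice point of $D$.

**Case I.** Suppose $D$ contains two linearly independent lattice points. The convex hull of $D\cap\mathbb Z^2$ is then a centrally symmetric lattice polygon of area $K$, with $2\le K\le4Mr$. By Pick's formula it contains at most $2K+2\le12Mr$ lattice points. By symmetry, at most $6Mr$ of them have positive first coordinate. Hence $P(|\pi(x)|\le r)\le(6r)^m$.

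**Case II.** Otherwise, all lattice points of $D$ are multiples of one primitive vector $(q,v)$ with $q\ge0$. On the event in (3), $q$ divides every $a_j$, so $q=1$. Then $a_j|x-v|\le r$. Since $|x-v|\ge1/M$, we get $a_j\le Mr$ for every $j$. This has probability at most $r^m$. ∎
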